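# Polynomial-Time Learning from Strings of Unidirectional Rigid Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid categorial grammars over two letters can be learned from strings in linear time. We obtain polynomial-time learning for any number of letters when all slashes point the same way, with no bound on the size or order of the types. For each fixed alphabet, one algorithm learns from arbitrary positive strings, never overgeneralizes, and makes polynomially many mistakes. It extends to two-directional grammars whose argument types are primitive, and to injective recodings, which cover all 2-letter rigid languages. A second algorithm, for unidirectional grammars, is polynomial in the size of the alphabet as well. It identifies the language from any sample containing a characteristic set, whose size is polynomial in the size of the grammar and the lengths of its shortest phrases. The hypotheses are context-free grammars or finite intersections of them, and need not be categorial. Finally, a learner which never overgeneralizes can be forced into exponentially many mistakes if the alphabet is unbounded, or if a single backslash is allowed in a higher-order grammar over nine letters.

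## 1 Introduction

Kanazawa [7] proved that rigid categorial grammars are identifiable in the limit from strings. His learner searches through tree structures for the sample and applies the unification procedure of Buszkowski and Penn [2] to them. The search is exponential, and Costa Florêncio [3] showed that consistent identification of rigid grammars from strings is NP-hard. On the positive side, Seginer [13] found a linear-time learner for rigid grammars over two letters. He noted that his analysis does not readily extend to three letters, and suggested looking for further classes with hidden parameters that can be determined one after another.

For larger alphabets, the closest results known to us concern *very simple grammars* (Yokomori [15], Yoshinaka [17]). In categorial terms, these are the rigid grammars which use only forward slashes and only primitive argument types. Yoshinaka [16] extended the results to right-unique simple grammars. The time bounds in these papers are polynomial when the alphabet is fixed. In both classes, a letter is always followed by the same sequence of arguments. This fails as soon as a functor type can be an argument, because the number of arguments which a letter takes then changes from one occurrence to the next.

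In this paper we treat all *unidirectional* rigid grammars, of any order. Their hidden parameters are a nested family of sets of letters and one word for each set. We show that the learner need not search for the trees of the sample. It is enough to guess the family and one substring for each word. Everything else is forced.

For unidirectional grammars over $k$ letters and strings of length at most $n$, this gives a learner whose hypothesis is always contained in the target. It uses time $(kn)^{O(k)}$ per string and makes at most $(kn)^{O(k)}$ mistakes, in whatever order the strings arrive (Theorem 2). The same holds for two-directional grammars with primitive argument types, and for the images of both classes under injective morphisms (Theorem 3). This includes Seginer's class, though not his linear time bound.

These results have two limits (Theorem 4). The exponential dependence on $k$ is unavoidable for a learner which never overgeneralizes. Also, no such learner makes polynomially many mistakes on all rigid grammars over nine letters. The second fact agrees with the finding of Vishnikin and Okhotin [14] that unrestricted rigid grammars can encode every context-free language.

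When the right strings are present, the alphabet need not be fixed. One polynomial-time algorithm identifies every unidirectional rigid language from any sample which includes a suitable set of $O(k^4\ell)$ strings of length $O(k\ell)$. Here $\ell$ depends polynomially on the number of arguments of a letter and on the lengths of shortest phrases (Theorem 5).

Our hypotheses need not be categorial grammars, so there is no conflict with [3]. The general methods we use are known: learning by intersecting all consistent concepts [5], counting mistakes [9], least generalization [11], and answering a learner's questions from a characteristic sample [4, 6].

In Sect. 2 we represent the grammars by nested sets of letters. Section 3 deals with learning from arbitrary strings, and Sect. 4 with learning from the right strings.

## 2 A Nested Representation for Grammars

Types are built from primitive types, among them the distinguished type $t$, by forming $T/U$ and $U\backslash T$. In both, $U$ is the *argument type*. A string of type $T/U$ followed by a string of type $U$ has type $T$, and so does a string of type $U$ followed by one of type $U\backslash T$. A *rigid* grammar assigns one type to each letter of an alphabet $\Sigma$. Its language consists of the strings of type $t$, the *sentences*.

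A rigid grammar is *unidirectional* if it uses only $/$. (Grammars using only $\backslash$ are handled by reversing all strings.) It has *order one* if all its argument types are primitive. We write $k=|\Sigma|$, and $\varepsilon$ for the empty word.

A *nested family* is a family of nonempty subsets of $\Sigma$ which contains all singletons, and in which any two sets are disjoint or comparable. Its members are called *symbols*, and we identify the letter $a$ with the symbol $\{a\}$. There are at most $2k-1$ symbols. For a non-maximal symbol $Q$, let $Q^+$ be the least symbol properly containing it.

A *nested grammar* consists of a nested family, a nonempty *start word* $\gamma_0$, and a possibly empty *tail* $\gamma_Q$ for some of the non-maximal symbols $Q$. All of these are words over the symbols, and there are at most $2k-1$ of them. Each tail gives a context-free rule
$$Q^+\to Q\,\gamma_Q ,$$
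which we call *rule $Q$*. The language of the grammar consists of the strings of letters derivable from $\gamma_0$, and such languages are called *nested*. The grammar is *complete* if every non-maximal symbol has a tail and every symbol derives some string of letters.

### 2.1 Reading Words with a Nested Grammar

Nested grammars can be parsed with a stack, like the simple grammars of [8]. We will need to parse words of symbols as well as strings of letters.

For symbols $B\subseteq A$, let $\gamma(B,A)=\gamma_B\gamma_{B^+}\cdots$ be the concatenation of the tails along the chain from $B$ up to, but not including, $A$. In particular $\gamma(A,A)=\varepsilon$. A stack is a word of symbols with its top on the left. The stack $A\rho$ can *read* the symbol $B$ if $B\subseteq A$ and all tails in $\gamma(B,A)$ exist. It then becomes $\gamma(B,A)\rho$. If $B\not\subseteq A$, there is a *clash*.

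In a derivation forest, the node $Q$ produced by the rule $Q^+\to Q\gamma_Q$ is called a *first child*. The *summit* of a leaf is the node reached by moving up from the leaf for as long as the current node is a first child.

**Lemma 1.** *Let $\alpha$ and $\beta$ be words of symbols.*

1. *If reading $\beta$ from the stack $\alpha$ leaves the stack $\sigma$, then $\alpha\Rightarrow^*\beta\sigma$.*
2. *If $\alpha\Rightarrow^*\beta$, then reading $\beta$ from $\alpha$ empties the stack. Just before a leaf is read, its summit is on top of the stack.*

*Hence the derivation forest of $\alpha\Rightarrow^*\beta$ is unique, and no word derived from $\alpha$ is a proper prefix of another.*

*Proof.* Reading $B$ from $A\rho$ corresponds to the derivation $A\rho\Rightarrow^*B\,\gamma(B,A)\rho$. This gives 1.

For 2, let $\alpha=A\rho$ and let $B$ be the first leaf. Its summit is the first root $A$, and the branch between them is the chain from $B$ to $A$. Deleting this branch leaves a forest with roots $\gamma(B,A)\rho$, in which the other leaves have the same summits as before. Now use induction.

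The reading process is deterministic, recovers the forest, and cannot continue from an empty stack. This proves the last assertion. ∎

### 2.2 Representing Unidirectional Rigid Grammars

A type is *useful* if it occurs at a node in the derivation of some sentence.

**Theorem 1.** *Every nonempty language of a unidirectional rigid grammar is generated by a complete nested grammar over the same alphabet. Suppose that each letter takes at most $r$ arguments and each useful type has a string of length at most $\tau$. Then $\gamma_0$, and each word $a\,\gamma(a,A)$ with $a\in A$, derives a string of length at most $1+r\tau$.*

*Proof.* Let $L(T)$ be the set of strings of type $T$, and extend $L$ to sequences of types by concatenation. The *path* of a letter $a$ starts at its type $T_a$ and passes repeatedly from $T/U$ to $T$. If $T$ is at or before $T'$ on a path, let $U(T,T')$ be the sequence of argument types removed between them.

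Since all slashes are forward, a string of type $T$ can begin with $a$ only if $T$ is on the path of $a$. Such strings are then exactly those in $a\,L(U(T_a,T))$. If there is one and $T$ is useful, it can be substituted into a sentence, so the types in $U(T_a,T)$ are useful too.

For useful $T$, let $F(T)$ be the set of first letters of $L(T)$. Suppose $a\in F(T)\cap F(T')$, with $T$ before $T'$ on the path of $a$. Then $L(U(T,T'))$ is nonempty, so every string of type $T$ extends to one of type $T'$. Hence $F(T)\subseteq F(T')$. The sets $F(T)$ and the singletons therefore form a nested family.

For a symbol $Q$ which is not a letter, all types $T$ with $F(T)=Q$ lie on one path. Let $T_Q$ be the earliest of them and put $M(Q)=L(T_Q)$. For a letter, put $M(a)=\{a\}$. Extend $M$ to words by concatenation.

Let $Q\subseteq F(T)$. Then $T_Q$ is at or before $T$ on the path of each $a\in Q$. This is clear if $Q$ is a letter. Otherwise, if $T$ came strictly earlier, we would have $F(T)=Q$, against the choice of $T_Q$. It follows that
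$$\{w\in L(T): w\text{ begins with a letter of }Q\}=M(Q)\,L(U(T_Q,T)).\tag{1}$$

For useful $T$ with $F(T)=Q$, define the word $\omega(T)=Q\,\omega(U(T_Q,T))$, where $\omega$ acts on a sequence type by type. The recursion ends, because each of these arguments has a string shorter than any string of type $T$. By (1), $M(\omega(T))=L(T)$. Now set
$$\gamma_0=\omega(t),\qquad \gamma_Q=\omega(U(T_Q,T_{Q^+})).$$
By (1) again, $M(P)=\bigcup_{Q^+=P}M(Q)M(\gamma_Q)$ for every symbol $P$ which is not a letter. Induction on the length of a string, and for equal lengths on $|P|$, shows that $P$ derives exactly the strings in $M(P)$. So the grammar is complete and generates $L(t)$. Finally, $M(a\,\gamma(a,A))=a\,L(U(T_a,T_A))$, and $L(t)$ is a union of sets $a\,L(U(T_a,t))$. This gives the length bounds. ∎

*Example 1.* Consider the grammar $d\mapsto t/p$, $v\mapsto (p/p)/(p/p)$, $a\mapsto p/p$, $c\mapsto p$. Besides the letters, its symbols are $A=\{v,a\}$ and $N=\{v,a,c\}$. Its words are $\gamma_0=dN$, $\gamma_v=A$, $\gamma_A=N$ and $\gamma_a=\gamma_c=\varepsilon$.

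*Example 2.* The grammar $c\mapsto(t/p)/(p/q)$, $a\mapsto p/q$, $b\mapsto q$, $d\mapsto p$ generates $\{caab,\,cad\}$. In a right-unique simple grammar, reading $a$ always replaces the top of the stack by the same word. If that word is nonempty, the same letters can follow $ca$ and $caa$. If it is empty, the stack after $ca$ has at least two symbols, and $d$ cannot end the sentence. So this language lies outside the classes of [15, 16, 17].

## 3 Learning from Arbitrary Strings

The learner receives strings of a target language one at a time. Its hypothesis is a finite list of grammars, and stands for the intersection of their languages. It makes a *mistake* when the next string is not in its hypothesis. It is *safe* for a class if, for every target in the class, all its hypotheses are contained in the target. In the bounds below we assume $k,n\ge2$.

**Theorem 2.** *There is a learner with the following properties, for every nested target over $k$ letters, and so for every unidirectional rigid target.*

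1. *Its hypothesis is always the intersection of all nested languages containing the strings seen so far. In particular, it is safe.*
2. *On strings of length at most $n$, it uses time $(kn)^{O(k)}$ per string and makes at most $(kn)^{O(k)}$ mistakes.*
3. *If every string of the target is eventually presented, it converges to the target.*

Property 1 says that no learner which is safe for nested languages can accept more. The proof takes up Sects. 3.1–3.3.

### 3.1 Drafts

The learner begins with words made of letters, and makes them more general only when it has to. We allow its grammars to lack a start word, in which case their language is empty.

Let $G$ and $H$ have the same symbols. We call $H$ a *draft* of $G$ if the words of $H$ can be put in an order with the following property. For each word $\gamma^H_Q$, where $Q$ is a symbol or $0$, there is a derivation
$$\gamma^G_Q\Rightarrow_G^*\gamma^H_Q\tag{2}$$
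which uses only rules whose tails are present in $H$ and come earlier in the order. Every derivation in $H$ becomes a derivation in $G$ when copies of the forests (2) are inserted. Hence $L(H)\subseteq L(G)$.

A *site* is a position in a word of $H$. It is *foldable* if it is a first child in the forest (2). If a foldable site holds the symbol $A$, its word has the form $\lambda A\delta\mu$, where
$$\gamma^G_A\Rightarrow^*_G\delta,\qquad \gamma^G_Q\Rightarrow^*_G\lambda A^+\mu .\tag{3}$$
Replacing $A\delta$ by $A^+$ is called a *fold*. It prunes the forest (2), so the result is again a draft. The learner must find a foldable site, and the end of $\delta$, without knowing $G$.

### 3.2 Inferring the Folds

The procedure $\mathrm{Match}(Q,\beta)$ starts from the stack $\gamma^H_Q$ and reads $\beta$ using the tails of $H$. Each symbol on the stack remembers the site it was copied from. If the stack becomes empty, the procedure returns the prefix of $\beta$ which was read. If there is a clash, it returns the site of the top symbol. If a tail is missing or $\beta$ runs out, it aborts.

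**Lemma 2.** *Let $H$ be a draft of $G$ which has the word $\gamma^H_Q$. Suppose that $\gamma^G_Q\Rightarrow^*_G\delta$ uses a set $R$ of rules, all of which have tails in $H$. If $\beta$ begins with $\delta$, then $\mathrm{Match}(Q,\beta)$ returns either $\delta$ or a foldable site. Such a site lies in $\gamma^H_Q$ or in the tail of a rule in $R$.*

*Proof.* Suppose the procedure has read a prefix $\delta'$ of $\delta$, using only rules in $R$, and has the stack $\sigma$. By Lemma 1, $\gamma_Q^H\Rightarrow_H^*\delta'\sigma$. Inserting the forests (2) gives a forest $D$ for $\gamma^G_Q\Rightarrow^*_G\delta'\sigma$. Neither of $\delta$ and $\delta'\sigma$ is a proper prefix of the other. So $\sigma$ is empty if and only if $\delta'=\delta$, and in that case the procedure returns $\delta$.

Otherwise, let $A$ be the top of $\sigma$ and let $B$ be the next symbol of $\delta$. Let $X$ be the top of the stack of $G$ after it has read $\delta'$ from $\gamma^G_Q$. By Lemma 1, $X$ labels both the summit of $B$ in the forest of $\delta$ and the summit of $A$ in $D$. So $A\subseteq X$ and $B\subseteq X$.

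If $B\subseteq A$, the chain from $B$ to $A$ is part of the chain from $B$ to $X$. Its rules are therefore in $R$, and the procedure continues.

If $B\not\subseteq A$, then $A\ne X$, so the leaf $A$ is a first child in $D$. This leaf belongs to the inserted copy of the forest (2) for the word containing its site. The roots of that copy are not first children in $D$. Hence $A$ is a first child within the copy, and its site is foldable. All symbols of $\sigma$ come from $\gamma^H_Q$ or from tails of rules in $R$. ∎

A clash thus reveals a foldable site. To find the end of the corresponding $\delta$, we call the same procedure again.

**Algorithm 1.** *Given are a nested grammar $H$ with a start word, and a string $w$.*

1. *Run $\mathrm{Match}(0,w)$. If it returns $w$, stop. If it returns a site, go to step 2.*
2. *Write the word containing the site as $\lambda A\beta$, with $A$ at the site, and run $\mathrm{Match}(A,\beta)$.*
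   - *If it returns a site, repeat step 2 with that site.*
   - *If it returns a prefix $\delta$ of $\beta$, replace $A\delta$ by $A^+$ and go to step 1.*

*The algorithm fails if anything else happens, or if step 2 is run more than $2k$ times in a row.*

Give a symbol $Q$ the weight $k+1-|Q|$, which lies between $1$ and $k$. Every replacement in step 2 lowers the total weight of the words of $H$. So the algorithm always ends, in time polynomial in $k$, $|w|$ and the size of $H$.

**Lemma 3.** *Let $H$ be a draft of $G$ with a start word. Let $w\in L(G)$, and suppose that every rule used in deriving $w$ in $G$ has a tail in $H$. Then Algorithm 1 does not fail. Its result is a draft of $G$ whose language contains $L(H)\cup\{w\}$.*

*Proof.* By Lemma 2, step 1 either stops or finds a foldable site.

Suppose step 2 is entered with a foldable site in $\gamma^H_Q$, and take $\delta$ as in (3). Rule $A$ and all rules used in deriving $\delta$ occur in the forest (2). So their tails are present in $H$ and precede $\gamma^H_Q$. By Lemma 2, $\mathrm{Match}(A,\delta\mu)$ returns either $\delta$ or a foldable site in a strictly earlier word. There are at most $2k-1$ words, so a fold is made in time. Afterwards $H$ is still a draft.

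The successful match gives $A^+\Rightarrow_H^*A\delta$, using only tails which precede $\gamma^H_Q$. The fold does not change these tails. So the new word derives the old one, and $L(H)$ does not shrink. When the algorithm stops, $w\in L(H)$. ∎

*Example 3.* Take the symbols of Example 1, with $\gamma_0=dc$, $\gamma_v=a$, $\gamma_A=c$ and $\gamma_a=\gamma_c=\varepsilon$. This draft generates only $dc$. On the string $dvvaac$ there are three clashes: at $c$ in $\gamma_0$, at $a$ in $\gamma_v$, and at $c$ in $\gamma_A$. The three folds produce exactly the grammar of Example 1.

### 3.3 Completing the Language Inference

It remains to guess the nested family and an initial value for each tail.

**Algorithm 2.** *Begin with a list containing, for every nested family on $\Sigma$, the grammar with no words. When a mistake is made on a string $w$, store $w$. Then replace each listed grammar $H$ which does not generate $w$ by all grammars obtained as follows.*

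1. *If $H$ has no start word, let its start word be $w$.*
2. *Choose any set of non-maximal symbols without tails. Give each of them a substring of $w$, possibly empty, as its tail.*
3. *Run Algorithm 1. Keep the result if the algorithm does not fail and the result generates all stored strings.*

*Proof of Theorem 2.* Let $G$ be any nested grammar which generates the strings seen so far. We show that the list contains a draft of $G$. This holds initially.

Suppose a draft $H$ is replaced because of $w$. Consider each rule $Q$ which is used in the derivation of $w$ in $G$ and has no tail in $H$. Choose an application of it whose subtree has the fewest nodes. As the tail, guess the substring of $w$ derived from $\gamma^G_Q$ in this application. Every rule used in deriving that substring has an application with a smaller subtree. Put the new tails after the old words, in order of subtree size, and put a new start word last. This order shows that we still have a draft. By Lemma 3, step 3 turns it into a draft which is kept.

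So the hypothesis is contained in every nested language containing the strings seen. Conversely, each listed grammar generates all these strings. Indeed, it generates the stored strings. Any other string was in the hypothesis when it arrived. The list depends only on the stored strings, so by the argument just given, that string belongs to every nested language containing the stored strings. This proves 1.

For 2, follow a grammar through its successive replacements. Each replacement adds a word or lowers the weight. Fewer than $2k$ words are added, each of weight at most $kn$. So there are at most $J=2k(kn+1)$ replacements.

Fix the input sequence. A grammar is replaced at the first string which it fails to generate. Hence every entry which ever appears in the list is determined by three things: its family, the number of replacements leading to it, and, for each of its tails, the replacement at which the tail was guessed together with the substring chosen. There are at most $(2k)^{2k}$ families. The total number of entries is therefore at most
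$$(2k)^{2k}\,(J+1)\,\bigl(1+J(n^2+1)\bigr)^{2k}=(kn)^{O(k)}.$$
Every mistake removes an entry. Each entry has size $O(kn)$ and gives rise to $(kn)^{O(k)}$ guesses, each of which is handled in time polynomial in $k$, $n$ and the number of stored strings. This proves 2.

For 3, drop the bound on lengths. The entries form a finitely branching forest with finitely many roots. Along any branch only finitely many words are added, and after the last one the weight decreases. By König's lemma the forest is finite, so there are finitely many mistakes. By 1, the final hypothesis contains every presented string and is contained in the target. ∎

A guarantee for random strings follows in the usual way. Let $m$ be the mistake bound, and draw strings from any distribution on the sentences of length at most $n$. Stop when a hypothesis has survived $\lceil\epsilon^{-1}\ln((m+1)/\eta)\rceil$ consecutive strings. The result accepts no string outside the target. With probability at least $1-\eta$, the sentences which it rejects have total probability at most $\epsilon$.

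### 3.4 Grammars with Both Slashes

Let $\Delta$ be an alphabet of $k$ letters, and let $\Sigma$ now be any alphabet. Define $\mathcal C_k$ as the class of languages $h(L)$ such that:

- $L\subseteq\Delta^*$ is nested, or is the mirror image of a nested language, or is generated by a rigid grammar of order one;
- $h:\Delta_0^*\to\Sigma^*$ is an injective morphism, for some $\Delta_0\subseteq\Delta$ with $L\subseteq\Delta_0^*$.

The class $\mathcal C_2$ contains every nonempty 2-letter rigid language. By [13], such a language is either a single string or the image of the language of $X\to x\mid X^iyX^j$ under a morphism sending $x$ and $y$ to the two strings built by the base of its graph. These rules come from a rigid grammar of order one. The letter counts of the two strings arise from $[1,0]$ and $[0,1]$ by repeatedly adding one vector to the other, so they are linearly independent. The strings are therefore not powers of a common word, and the morphism is injective.

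**Theorem 3.** *Theorem 2 holds with $\mathcal C_k$ in place of the class of nested languages.*

*Proof.* We keep one list for each of the three kinds of $L$ and take their union. The proof of Theorem 2 uses three facts, which we check in each case:

- every entry is in the class and generates the stored strings;
- every consistent target contains the language of some entry;
- an entry is determined by an initial choice among $k^{O(k)}$ possibilities and by $O(k)$ guesses, each among polynomially many possibilities, made in the course of polynomially many replacements.

Suppose first that $h$ is the identity. Mirror images are treated by reversing the strings.

A grammar of order one amounts to one production $X_a\to\alpha_a\,a\,\beta_a$ for each letter, where $X_a$ is a primitive type and $\alpha_a,\beta_a$ are words of primitive types. Every useful primitive type is some $X_a$, so we may fix $k$ names for them. An entry is now a set of productions for some of the letters, initially empty. It is a draft of $G$ if all its productions are productions of $G$.

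At a mistake $w$, guess for some letters $a$ without productions a type $X_a$ and a substring $uav$ of $w$. Process these letters in order of $|uav|$. Let $\varphi$ be the usual interpretation in the free group on the primitive types (see [10]), so that $\varphi(c)=\alpha_c^{-1}X_c\beta_c^{-1}$. Put $\alpha_a=\varphi(u)$ and $\beta_a=\varphi(v)$. Discard the guess unless all letters of $uv$ already have productions, and the reduced forms of $\varphi(u)$ and $\varphi(v)$ are words without inverses, of length at most $|w|$. Keep the result only if it generates the stored strings.

To see that a draft survives, fix a derivation of $w$ in $G$. For each new letter $a$ in $w$, choose a shortest phrase $uav$ produced by the production of $a$. The letters of $uv$ head shorter phrases, so their productions are already correct. Every string of type $X$ has image $X$ under $\varphi$. Hence $\varphi(u)$ and $\varphi(v)$ are the true $\alpha_a$ and $\beta_a$. Each replacement adds a production, so an entry results from at most $k$ replacements.

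For general $h$, each entry also carries the images of some letters, initially none. At a mistake $w$, first guess images for further letters among the nonempty substrings of $w$. Discard the guess unless the morphism defined so far is injective and $w=h(w')$ for some $w'$. Both conditions can be checked in polynomial time, the first by the test of Sardinas and Patterson [12]. Then proceed as before with the unique such $w'$, giving tails or productions to letters only if they have images. For a draft, one of the guesses supplies the true images of all letters in the true preimage of $w$. This adds at most $k$ guesses and $k$ replacements. ∎

### 3.5 Limits of Learning from Arbitrary Strings

**Theorem 4.** *For every $m\ge1$ and each of the following classes, any safe learner can be forced to make $2^m-1$ mistakes on strings of length $O(m)$, with a target grammar of size $O(m)$:*

1. *unidirectional rigid grammars of order one over $2m+2$ letters;*
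2. *rigid grammars over nine letters in which only one functor type has a backslash as its main slash.*

*Proof.* In both cases we construct languages $L_s$ and strings $w_x$, for $s,x\in\{0,1\}^m$, such that
$$w_x\in L_s\iff x\ne s.$$
Fix the target $L_s$ and present each $w_x$ with $x\neq s$ once. Just before $w_x$ arrives, the strings seen all belong to $L_x$, which does not contain $w_x$. So a safe learner makes a mistake on $w_x$. Below, $\bar x_i=1-x_i$.

For 1, use the letters $e$, $f$, and $a_{i,0},a_{i,1}$ for $1\le i\le m$. Assign $e\mapsto t$ and $a_{i,s_i}\mapsto t/t$. All other letters get $(t/t)/t$. Put
$$w_x=a_{1,x_1}\cdots a_{m,x_m}\;e\,f\;a_{1,\bar x_1}\cdots a_{m,\bar x_m}\;e^{m+1}.$$
Count the phrases of type $t$ still required while reading from the left. The count starts at $1$, and a string is a sentence exactly when the count first reaches $0$ at its end. If $x$ and $s$ differ in $d$ places, the count after the first $e$ is $d$. So the string is rejected when $d=0$. When $d>0$, the count rises to $m+1$ and then falls to $0$ at the last letter.

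For 2, use the letters $o,b,z$, and $c,c'$ for $c\in\{0,1,\#\}$. Assign
$$o\mapsto p,\qquad b\mapsto(p\backslash p)/p,\qquad c\mapsto p/q_c,\qquad c'\mapsto q_c.$$
The strings of type $p$ form the set $P$ of nonempty sequences of blocks $o$ or $cc'$, separated by $b$'s. Each of the letters $b,c,c'$ is the only string of its type. So, for any $u=u_1\cdots u_j\in\{0,1,\#\}^*$, we can give $z$ a type with result $t$ and $5j+1$ forward arguments, such that the language is
$$z\,P\,b\,u_1u_1'\,b\,P\cdots P\,b\,u_ju_j'\,b\,P .$$
The string $z\,o\,b\,v_1v_1'\,b\,o\cdots o\,b\,v_lv_l'\,b\,o$ belongs to this language if and only if $u$ is a subsequence of $v$. (Subsequence tests are a known source of hardness in learning [1].) Define $L_s$ and $w_x$ by
$$u=\bar s_1\#\;\bar s_2\#\cdots\bar s_m\#\;0\#,\qquad v=x_1\#01\#\;\;x_2\#01\#\cdots x_m\#01\#.$$
Thus $u$ has $m+1$ pairs and $v$ has $m$ segments. If $x=s$, the leftmost embedding of $u$ spends a whole segment on each of the first $m$ pairs, and fails. Otherwise let $i$ be the first place where $x_i\ne s_i$. Each pair before the $i$th fits into its own segment, and the $i$th fits into $x_i\#$. For $j\ge i$, pair $j+1$ fits into the part $01\#$ of segment $j$. ∎

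## 4 Learning from the Right Strings

We return to unidirectional grammars. The first part of Theorem 4 relies on a bad choice of strings. With a good choice, the exponential dependence on the alphabet disappears.

For a complete nested grammar, let $\ell$ be such that $\gamma_0$ and every word $a\,\gamma(a,A)$ derive strings of length at most $\ell$. For a unidirectional rigid grammar, Theorem 1 allows $\ell=1+r\tau$.

**Theorem 5.** *There is one algorithm, for all alphabets, which turns a finite sample $S$ into a context-free grammar generating at least $S$, in time polynomial in the total length of $S$. For every complete nested grammar $G$ over $k$ letters, there is a set $K\subseteq L(G)$ of $O(k^4\ell)$ strings of length $O(k\ell)$ such that the output generates exactly $L(G)$ whenever $K\subseteq S\subseteq L(G)$.*

At first we allow the learner two kinds of questions about a prefix $u$ of a sentence. It may ask for the set $N(u)$ of letters which can follow $u$. It may also ask for the *least completion* $C(u)$, which is the least $v$ with $uv\in L(G)$. Strings are ordered by length and then lexicographically. The questions are removed in Sect. 4.3.

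### 4.1 Inferring the Symbols

Since $G$ is complete, $N(u)$ is exactly the top symbol of the stack after reading $u$. The learner can therefore *mark* a continuation of $u$, replacing each letter $a$ by the pair $(A,a)$, where $A$ is on top when $a$ is read. We use two facts about marked strings.

**(F1)** *A marked string empties at most one stack.* Indeed, the stack before $(A,a)$ is obtained from the stack after it by replacing the prefix $\gamma(a,A)$ with $A$.

**(F2)** *Let $y_B$ be the marked least string derived from $B$. Wherever the mark $B$ occurs in a least completion, a copy of $y_B$ begins. This copy ends when the stack beneath $B$ is uncovered.* Indeed, a suffix of a least completion is again a least completion, and the least string of a stack is the concatenation of the least strings of its symbols.

The learner begins with the marked string $z_0=C(\varepsilon)$. Whenever it sees a mark $P$ for the first time, it records the prefix $u_P$ before that position and the letter $a_P$ at that position. For each $a\in P$ it then obtains
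$$z_{P,a}=a\,C(u_Pa),$$
marked as a continuation of $u_P$, and looks for new marks in it.

Write the stack after $u_P$ as $P\sigma_P$, and let $e_P$ be the length of the least string of $\sigma_P$. Each $z_{P,a}$ consists of a string derived from $P$, followed by $e_P$ pairs which do not depend on $a$. By (F2), the first part of $z_{P,a_P}$ is $y_P$.

The sentence $u_P\,a\,C(u_Pa)$ is at most $\ell$ letters longer than the sentence in which $P$ was discovered. There are fewer than $2k$ symbols. So at most $2k^2$ sentences are examined, each of length at most $2k\ell$.

### 4.2 Inferring the Ends of Phrases

The numbers $e_P$ are in general not determined by the language. The learner instead finds numbers $s_P\ge e_P$ which serve equally well.

**Algorithm 3.** *Given are the marked strings $z_0$ and $z_{P,a}$.*

1. *For each $P$, delete the first pair of every $z_{P,a}$, and let $s_P$ be the length of the longest common suffix of the resulting strings.*
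2. *Let $x_{P,a}$ be the original $z_{P,a}$ without its last $s_P$ pairs, and let $x_P=x_{P,a_P}$.*
3. *Factor each $x_{P,a}$ as $(P,a)\,x_{B_1}\cdots x_{B_j}$ from left to right, taking $B_i$ to be the mark of the first pair not yet used. If a factor runs past the end of $x_{P,a}$, decrease $s_P$ by $1$ and return to step 2.*
4. *Output the rules $P\to aB_1\cdots B_j$. Factor the whole of $z_0$ in the same way, and output the resulting sequence of symbols as the start word.*

**Lemma 4.** *Algorithm 3 ends after $O(k^2\ell)$ rounds, and its output generates $L(G)$.*

*Proof.* We first show that $s_P\ge e_P$ throughout. This holds after step 1. While it holds, each $x_B$ is a nonempty prefix of $y_B$. By (F2), $x_B$ then occurs at each place where the algorithm looks for it. If $s_P=e_P$, the whole copy of $y_B$ lies inside $x_{P,a}$, so $s_P$ is not decreased. Likewise, the factorization of $z_0$ succeeds. The bound on the number of rounds follows from $s_P\le2k\ell$.

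Since $s_P\geq e_P$, the string $x_{P,a}$ can be read from the stack $P$ alone. Suppose it leaves $\rho$. Then the last $s_P$ pairs of $z_{P,a}$ empty the stack $\rho\sigma_P$. These pairs do not depend on $a$, so by (F1) neither does $\rho$. Call it $\rho_P$.

Define a relation $\sim$ between stacks of the output grammar and stacks of $G$, as the least relation such that
$$\varepsilon\sim\varepsilon,\qquad B\sigma\sim B\omega\quad\text{whenever}\quad\sigma\sim\rho_B\,\omega .$$
Related stacks are both empty or have the same top $P$. In the second case, each can read exactly the letters in $P$. We show that reading a letter preserves $\sim$.

Let $P\sigma\sim P\omega$, and let $P\to aB_1\cdots B_j$ be an output rule. While $G$ reads $x_{P,a}$ from the stack $P$, let $\pi_0=\gamma(a,P)$ be the stack after $a$, and let $\pi_i$ be the stack after the factor $x_{B_i}$. Then $\pi_j=\rho_P$, and for each $i$ there is a word $\theta_i$ with
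$$\pi_{i-1}=B_i\theta_i,\qquad \pi_i=\rho_{B_i}\theta_i .$$
We have $\sigma\sim\pi_j\omega$. By the definition of $\sim$ and downward induction on $i$, it follows that $B_i\cdots B_j\sigma\sim\pi_{i-1}\omega$. In particular,
$$B_1\cdots B_j\sigma\sim\gamma(a,P)\,\omega ,$$
and these are the two stacks after reading $a$.

The same induction applied to $z_0$, with $\pi_0=\gamma_0$ and with $\pi_j,\sigma,\omega$ empty, shows that the two start words are related. So the same strings empty both. ∎

### 4.3 Answering the Questions from a Sample

*Proof of Theorem 5.* The learner above is deterministic, once we fix the order in which it examines strings. Run it with correct answers. For every question $C(u)$, put $u\,C(u)$ into $K$. For every question $N(u)$, put $u\,a\,C(ua)$ into $K$ for each $a\in N(u)$. There are $O(k^3\ell)$ questions, so $K$ has $O(k^4\ell)$ strings. Each has length at most $(2k+1)\ell$.

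Given a sample $S$, answer all questions as if the language were $S$ itself. If $K\subseteq S\subseteq L(G)$, then by induction the learner asks the same questions and receives the correct answers. By Lemma 4, its output generates $L(G)$.

For an arbitrary sample, let $k'$ be the number of letters occurring in it. Abandon the run if more than $2k'-1$ marks appear, if a step cannot be carried out, if some $s_P$ becomes negative, or if the output does not generate all of $S$. In these cases, output a grammar for the finite language $S$. None of them arises when $K\subseteq S\subseteq L(G)$. Every marked string comes from a string in $S$, so the running time is always polynomial. ∎

## 5 Conclusion

Efficient learning of rigid grammars from strings does not depend on having only two letters, or only primitive argument types. When all slashes point one way, higher-order types reduce to nested sets of first letters. For a fixed alphabet, one guessed substring per rule then replaces the search through tree structures. For an arbitrary alphabet, the sets and the rules can be read off a characteristic sample in polynomial time. Theorem 4 shows that safe learning from arbitrary strings cannot be extended, with polynomially many mistakes, to unbounded alphabets or to higher-order grammars with both slashes.

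Three questions are left open here. We do not know whether Theorem 5 has an analogue for grammars of order one with both slashes. We have not determined the least alphabet for which the second part of Theorem 4 holds. Finally, we have not shown how to turn the learned hypotheses back into rigid type assignments in polynomial time.
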